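# Multi-Agent Trustworthy Consensus under Rare Attacks with Untrusted Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among agents that identify malicious neighbors from noisy trust observations. An agent using only its own observations needs order $p^{-2}$ rounds to identify a neighbor that attacks with probability $p$. We show that the $d$ legitimate neighbors of an attacker can do much better by exchanging observations, even if any number of agents lie. We assume that the legitimate agents are connected, that each attack decision is common to all receivers, and that trust observations are private and independent given the attacks.

If legitimate neighbors may be excluded with probability at most $\delta\to0$, the optimal classification time is $(1+o(1))\,d\ln(1/\delta)/K_d(p)$, where $K_d(p)$ is an explicit divergence. Optimality is in the worst case over trust distributions with known means. It holds among all protocols without pre-shared secrets, against a computationally unbounded adversary that speaks last in each round. As $p\to0$, the gain over local detection is exponential in $d$. For networks of size $p^{-o(1)}$ we also determine the optimal exponent of the consensus time, which falls from $p^{-2}$ to $p^{-1}$ with logarithmically many legitimate neighbors per attacker. Computation and message length are not restricted.

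## I. Introduction

Consensus algorithms let networked agents agree on a value through local exchanges. Defenses that examine only the transmitted values need high connectivity and a bound on the number of malicious agents [1], [2]. Stochastic trust observations, extracted from the physical channel, remove these requirements [3], [4].

Akgün, Aydın, Gil, and Nedić [5] extend this approach to agents that attack at random, with history-dependent and possibly vanishing probabilities. They prove that all neighbors are eventually classified correctly when the cumulative attack rate exceeds a multiple of $\sqrt{t\ln t}$. Their deviation and convergence bounds rest on the time $T_f$ at which classification becomes correct, and they point out that their conditions are only sufficient. We ask how small $T_f$ can be under any protocol.

A lone observer faces a square-root barrier: $o(\sqrt n)$ random attacks in $n$ rounds are lost in the noise. However, the model of [5] has a feature that its algorithm does not use. A malicious agent makes one attack decision per round, so all of its legitimate neighbors, which we call its *witnesses*, tend to see low trust values in the same rounds. Exploiting these coincidences appears circular. An agent does not yet know whom to believe, and liars can fabricate coincidences to frame a legitimate neighbor.

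We avoid the circularity by using reports only to decide how much weight an agent puts on its *own, still undisclosed* observation. If the accused neighbor is legitimate, that observation is independent of all earlier reports, so lies cannot bias the test. If the neighbor is malicious, honest reports point to the few rounds that matter. Once an agent discloses an observation to help others, it can no longer use later reports in this way. We show that this conflict fixes the optimal time.

Under the model of Section II, our contributions are as follows.

1) *Classification and Detection:* Algorithm 1 excludes a legitimate neighbor with probability at most $\delta$, whatever the malicious agents do. Each of $d$ witnesses gathers evidence at a rate arbitrarily close to $K_d(p)/d$. With no assumption on the attack rate, order $\ln n$ nearby witnesses limit an undetected attacker to polylogarithmically many attacks in $n$ rounds (Theorem 1). A variant needs no knowledge of the trust means (Proposition 1).

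2) *Limit on Cooperation:* Against an adversary that speaks last, no protocol lets all witnesses exceed this rate (Theorem 2).

3) *Optimal Classification Time:* We determine the optimal $T_f$ to first order as $\delta\to0$, for every fixed network. The result covers unknown constant rates, and time-varying rates from any prescribed countable list with $\sum_t p(t)^2=\infty$ (Theorem 3).

4) *Optimal Consensus Time:* The agents reach the exact nominal value. We find the optimal exponent of the time this takes as $p\to0$, for networks of size $p^{-o(1)}$ (Theorem 4).

### A. Related Work

In [4]–[7], each agent classifies its neighbors from its own observations. The closest cooperative method is crowd vetting [8], in which agents vote on one another's opinions. It treats attackers that are detectable in every round, and it requires honest common neighbors to outnumber undetectable liars. We need no such majority, and our gain arises only when attacks are intermittent. Exact averaging after trust assessments have converged is studied in [9].

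The square-root barrier is familiar from covert communication [10]. A trusted center holding all observations would face a sparse mixture detection problem, whose limits are known [11], [12]. Our Lemma 5 is an instance of those calculations. Testing exponents with Byzantine agents are studied under local bounds on the number of faults in [13], and with ideal signatures in [14]. We use neither.

Several tools are borrowed. Our test is a betting martingale with side information [15], [16], and its calibration-free form follows universal inference [17]. Reports are relayed with their routes as in [1]. The converse adapts the idea behind the product bounds for coin flipping due to Kitaev and to Ambainis et al. [18].

## II. Consensus with Malicious Agents and Untrusted Witnesses

### A. Notation

Logarithms are natural. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(x\|y)$ for its value on Bernoulli laws with means $x$ and $y$. The law of $k$ independent Bernoulli bits with mean $x$ is $Q_x^k$.

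### B. Agents and Protocols

The agents $\mathcal N=\{1,\dots,N\}$ communicate in synchronous rounds $t=0,1,\dots$ over a static undirected graph $G$. They are partitioned into unknown sets $\mathcal L$ and $\mathcal M$ of legitimate and malicious agents. Agent $i$ knows $N$, its neighbor set $\mathcal N_i$, and which neighbor delivered each message. We put $\mathcal N_i^{\mathcal L}=\mathcal N_i\cap\mathcal L$. A malicious agent $m$ has $d_m=|\mathcal N_m\cap\mathcal L|$ witnesses.

The initial values $x_i(0)\in[-\eta,\eta]$ are rational. The nominal dynamics of [5] give each legitimate neighbor of $i$ the weight $1/n_i$, where $n_i=\max\{|\mathcal N_i^{\mathcal L}|+1,\kappa\}$ for a fixed integer $\kappa$. By detailed balance, their limit is the *nominal consensus value*
$$x^*=\frac{\sum_{i\in\mathcal L}n_ix_i(0)}{\sum_{i\in\mathcal L}n_i}.$$

We allow arbitrary protocols. In round $t$, a legitimate agent computes a trusted neighborhood $\hat{\mathcal N}_i(t)\subseteq\mathcal N_i$, a value $x_i(t)$, and messages, which are finite bit strings. It may use its initial value, its private coins, and everything it received or observed before round $t$. Different agents have independent coins.

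### C. Attack and Trust Models

**Assumption 1** (Agents). The subgraph $G_{\mathcal L}$ induced by $\mathcal L$ is connected, and $|\mathcal L|\ge2$. One computationally unbounded adversary controls $\mathcal M$. It knows the graph and the initial values, and it overhears every message. After seeing the legitimate messages of round $t$, it chooses arbitrary messages and one attack decision $f_m(t)\in\{0,1\}$ for each $m\in\mathcal M$. For $j\in\mathcal L$ we set $f_j(t)=0$.

**Assumption 2** (Trust observations). At the end of round $t$, each $i\in\mathcal L$ observes $\alpha_{ij}(t)=\alpha_{ij}^{f_j(t)}(t)\in[0,1]$ for each $j\in\mathcal N_i$. The pairs $(\alpha^0_{ij}(t),\alpha^1_{ij}(t))$ are independent over $(i,j,t)$ and independent of all coins, and
$$\mathbb E\,\alpha^0_{ij}(t)=E_{\mathcal L},\qquad \mathbb E\,\alpha^1_{ij}(t)\le E_{\mathcal M},\qquad 0<E_{\mathcal M}<E_{\mathcal L}<1 .$$
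The adversary learns about the observations and coins of legitimate agents only through messages.

The means and the single attack decision are as in [5]. We add independence across receivers, also assumed in [7], [8], and privacy. A malicious agent may lie in every round, including rounds with $f_m(t)=0$.

A *profile* is a sequence $p(t)\in[0,1]$. Following [5], agent $m$ has *rate at least* $p$ if, for all $t$,
$$\mathbb P\big(f_m(t)=1\mid f_m(0),\dots,f_m(t-1)\big)\ge p(t).$$

**Definition 1.** A protocol is *$\delta$-safe* if, for every $\mathcal M$, adversary, and observation law satisfying Assumptions 1–2, the probability that some legitimate agent ever excludes a legitimate neighbor is at most $\delta$. Its *classification time* is
$$T_f=\inf\{t:\hat{\mathcal N}_i(k)=\mathcal N_i^{\mathcal L}\text{ for all }i\in\mathcal L,\ k\ge t\}.$$

We use the constants
$$a=1-E_{\mathcal L},\quad b=1-E_{\mathcal M},\quad \Delta=b-a,\quad D=\mathrm{kl}(b\|a),\quad \chi=\frac{\Delta^2}{a(1-a)},$$
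and the quantities
$$R_{k,p}=(1-p)Q_a^k+pQ_b^k,\qquad K_k(p)=\mathrm{KL}(R_{k,p}\|Q_a^k),\qquad I_d(p)=\frac{K_d(p)}d,$$
with $K_0=0$.

### D. Trusted Neighborhood Learning with Witnesses

Let $L(1)=b/a$ and $L(0)=(1-b)/(1-a)$. For a list $y$ of bits, let $L(y)$ be the product of their $L$-values. Define
$$\pi_p(y)=\frac{pL(y)}{1-p+pL(y)},\qquad g(\pi,z)=\ln\big(1-\pi+\pi L(z)\big).$$
Thus $\pi_p(y)$ is the probability of an attack if the reports $y$ are believed, and $g$ scores the resulting bet on the agent's own bit $z$.

**Algorithm 1** (for every $i\in\mathcal L$).

*Input:* $\delta\in(0,1)$, integers $h,B\ge1$, and a countable list $\mathcal P$ of profiles with weights $w(p)>0$ summing to at most one. Put $\ell=hB$. Initially all neighbors are trusted.

1. *Observe.* At the end of round $t$, draw an *alarm* $Z_{ij}(t)\sim\mathrm{Ber}(1-\alpha_{ij}(t))$ for each $j\in\mathcal N_i$. Draw a uniform *slot* $U_i(t)\in\{0,\dots,B-1\}$, and set $\sigma_i(t)=\ell(\lfloor t/\ell\rfloor+1)+hU_i(t)$.
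2. *Release.* In round $\sigma_i(t)$, send all neighbors the reports $(j,t,Z_{ij}(t))$, each with route $(i)$.
3. *Relay.* A route is a nonempty list of at most $h$ distinct labels. Accept a report if its route ends with the neighbor that delivered it, its route omits $i$, and it is the first such report with this $j$, $t$, and route. If the route has fewer than $h$ labels, append $i$ and forward the report to all neighbors in the next round.
4. *Score.* A *panel* $C$ is a possibly empty set of routes omitting $i$. Let $y^C_{ij}(t)$ list the bits about $(j,t)$ accepted along routes of $C$ before round $\sigma_i(t)$. For $p\in\mathcal P$, put
$$S_{ij}^{C,p}(n)=\sum_{t<n}g\Big(\pi_{p(t)}\big(y_{ij}^C(t)\big),Z_{ij}(t)\Big).$$
5. *Exclude.* For each positive multiple $n$ of $\ell$, exclude $j$ permanently from round $n+\ell$ on if, for some $C$ and $p$,
$$S_{ij}^{C,p}(n)\ge\theta(|C|,p):=\ln\frac{eN^2}{\delta\,w(p)}+h|C|\ln N .$$

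Steps 1–3 continue for all neighbors, trusted or not. Since $S_{ij}^{C,p}(n)\le n\ln L(1)$, each check involves finitely many profiles. We call $\mathcal P$ *standard* if it contains every constant profile $F/n$, for integers $1\le F\le n$, with weight at least $1/(4n^3)$. This uses less than half of the available weight.

To compute values, we use the repeated flooding familiar from self-stabilization [19]. In round $t$, agent $i$ sends the sets
$$A_i^0(t)=\big\{\big(i,\max\{|\hat{\mathcal N}_i(t)|+1,\kappa\},x_i(0)\big)\big\},\qquad A_i^r(t)=A_i^0(t)\cup\bigcup_{j\in\hat{\mathcal N}_i(t)}A_j^{r-1}(t-1)\tag{1}$$
for $1\le r<N$. Sets at time $-1$ are empty, and malformed triples are discarded. The value $x_i(t)$ is the average of the third entries in $A_i^{N-1}(t)$, weighted by the second entries.

## III. Analysis

Sections III-A and III-B analyze the algorithm, and Section III-C proves the converse. Sections III-D and III-E derive the optimal classification and consensus times. Assumptions 1–2 are in force throughout.

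### A. Preliminary Results

**Lemma 1.** For $p\in[0,1]$, $k\ge0$, and $d\ge1$:

(a) With $y\sim R_{k,p}$ and $\pi=\pi_p(y)$,
$$J_k:=K_{k+1}(p)-K_k(p)=\mathbb E\,\mathrm{kl}(a+\Delta\pi\|a)\ge2\Delta^2\,\mathbb E\pi^2 .$$
In particular, $K_d(p)\ge2\Delta^2p^2$.

(b) For $p>0$, we have $p\,(dD-\ln(e/p))\le K_d(p)\le p\,dD$.

(c) $K_d(p)\le p^2((1+\chi)^d-1)$. For fixed $d$, $K_d(p)\sim\frac12p^2((1+\chi)^d-1)$ as $p\to0$.

*Proof.* (a) Under $R_{k+1,p}$, given the first $k$ bits $y$, the last bit has mean $a+\Delta\pi_p(y)$. Apply the chain rule and Pinsker's inequality.

(b) The difference $p\,dD-K_d(p)$ is the mutual information between the mixture label and the $d$ bits. It lies between zero and the entropy of the label, which is at most $p\ln(e/p)$.

(c) Put $\varphi(v)=(1+v)\ln(1+v)-v\ge0$. Then
$$K_d(p)=\mathbb E_{y\sim Q_a^d}\,\varphi\big(p(L(y)-1)\big).\tag{2}$$
Now use $\varphi(v)\le v^2$, $\varphi(v)\sim v^2/2$ at zero, and $\mathbb E(L(y)-1)^2=(1+\chi)^d-1$. ∎

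Define $\mu=\Delta/\min\{a,1-b\}$ and $c_0=\mu^2(1+\chi/D)/(2\Delta^2)$. The next lemma concerns one round, in which $d$ agents have alarms and uniform slots, all independent. Let $z$ be the alarm of the first agent, and let $y$ list the alarms of the agents with strictly smaller slots. Put $Y=g(\pi_p(y),z)$.

**Lemma 2.** Let $\gamma\in(0,1)$, $\lambda=\gamma/c_0$, and $B\ge d^2/\gamma$. For each $p\in[0,1]$ there are numbers $0<M_1(p)\le1\le M_0(p)$ with the following properties. If all alarms have mean $a$, then $\mathbb Ee^{-\lambda Y}\le M_0(p)$. If all have means at least $b$, then $\mathbb Ee^{-\lambda Y}\le M_1(p)$. Moreover,
$$(1-p)M_0(p)+pM_1(p)\le\exp\big(-\lambda(1-\gamma)^2I_d(p)\big).\tag{3}$$

*Proof.* Let $\phi_0(\pi)$ and $\phi_1(\pi)$ be the expectations of $g(\pi,z)$ when $z$ has mean $a$ and $b$, respectively. Then $\phi_0\le0$ by Jensen's inequality, and
$$(1-\pi)\phi_0(\pi)+\pi\phi_1(\pi)=\mathrm{kl}(a+\Delta\pi\|a).$$
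The function $\phi_1$ is concave, with $\phi_1(0)=0$, $\phi_1(1)=D$, $\phi_1'(0)=\chi$, and $\phi_1'(1)=0$. It is therefore nondecreasing on $[0,1]$, and $D\pi\le\phi_1(\pi)\le\chi\pi$.

Since $\chi\ge D\ge2\Delta^2$, we have $c_0\ge\mu^2/\Delta^2\ge\max\{\mu,\mu^2/D\}$. Also $|g(\pi,z)|\le\mu\pi$, so $|\lambda g|\le1$. We use $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with $\pi^2\le\phi_1(\pi)/D$. For fixed $\pi$, these bound $\mathbb Ee^{-\lambda g(\pi,z)}$ by
$$u_0(\pi)=1-\lambda\phi_0(\pi)+\lambda^2\mu^2\pi^2\quad\text{and}\quad u_1(\pi)=1-\lambda\Big(1-\frac{\lambda\mu^2}D\Big)\phi_1(\pi)$$
when $z$ has mean $a$ and $b$, respectively. The second bound persists for larger means, because $g(\pi,1)\ge g(\pi,0)$. We have $0<u_1\le1\le u_0$, and $u_1(\pi_p(y))$ is nonincreasing in every bit of $y$.

Let $k$ be the random length of $y$, and set
$$M_0(p)=\mathbb E_k\,\mathbb E_{y\sim Q_a^k}\,u_0(\pi_p(y)),\qquad M_1(p)=\mathbb E_k\,\mathbb E_{y\sim Q_b^k}\,u_1(\pi_p(y)).$$
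The two moment bounds follow, the second by monotonicity.

To prove (3), note that $(1-p)Q_a^k=(1-\pi)R_{k,p}$ and $pQ_b^k=\pi R_{k,p}$. For fixed $k$, Lemma 1(a) gives
$$\mathbb E_{R_{k,p}}\big[(1-\pi)u_0+\pi u_1\big]\le1-\lambda J_k+\lambda^2\mu^2\Big(1+\frac\chi D\Big)\mathbb E\pi^2\le1-\lambda(1-\gamma)J_k .$$
All $d$ slots are distinct with probability at least $1-\gamma$. Given that event, $k$ is uniform on $\{0,\dots,d-1\}$. The nonnegative numbers $J_0,\dots,J_{d-1}$ sum to $K_d(p)$, so $\mathbb E_kJ_k\ge(1-\gamma)I_d(p)$. This proves (3). ∎

### B. Detection Analysis

**Lemma 3.** Algorithm 1 is $\delta$-safe.

*Proof.* Fix legitimate neighbors $i,j$, a panel $C$, and a profile $p$. Condition on all primitive randomness, including all slots and the adversary's coins, except the observations and coins that produce the sequence $(Z_{ij}(t))_t$. These alarms remain independent with mean $a$. Order them lexicographically by $(\sigma_i(t),t)$.

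The alarm $Z_{ij}(t)$ affects no message and no trusted neighborhood before round $\sigma_i(t)$. Indeed, the decision taken in round $n+\ell$ uses only alarms released before that round. Hence $y_{ij}^C(t)$ is a function of alarms that precede $Z_{ij}(t)$ in our order.

Since $\mathbb E\,L(Z_{ij}(t))=1$, the running product of the factors $1-\pi+\pi L(Z_{ij}(t))$ in this order is a nonnegative martingale with mean one. When $\ell$ divides $n$, its value after $n$ factors is $\exp S_{ij}^{C,p}(n)$. By Ville's maximal inequality, it ever reaches $e^{\theta(|C|,p)}$ with probability at most $e^{-\theta(|C|,p)}$.

There are at most $\sum_{r=1}^h(N-1)^r\le N^h$ routes, so $\sum_CN^{-h|C|}\le e$. Summing over panels, profiles, and at most $N^2$ pairs gives $\delta$. ∎

Let $i$ be a witness of $m\in\mathcal M$. We call $(i,m)$ *$d$-witnessed* if at least $d$ witnesses of $m$, including $i$, are within $h$ hops of $i$ in $G_{\mathcal L}$. When $h=N-1$, every such pair is $d_m$-witnessed. Let $F_m(n)=\sum_{t<n}f_m(t)$.

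**Theorem 1.** Run Algorithm 1, and let $n$ range over the positive multiples of $\ell$.

(a) Let $\gamma\in(0,1)$ and $B\ge d^2/\gamma$. If $(i,m)$ is $d$-witnessed and $m$ has rate at least $p\in\mathcal P$, then
$$\mathbb P\big(m\in\hat{\mathcal N}_i(n+\ell)\big)\le\exp\Big(-\frac\gamma{2c_0}\Big[(1-\gamma)^2\sum_{t<n}I_d(p(t))-\theta(d-1,p)\Big]\Big).$$

(b) Let $\mathcal P$ be standard and $B\ge2d^2$. For every adversary, with probability at least $1-\delta$, the following holds for all $n$ and all $d$-witnessed pairs. If $m\in\hat{\mathcal N}_i(n+\ell)$, then
$$n\,I_d\Big(\frac{F_m(n)}n\Big)\le\Gamma_n:=8(1+c_0)\ln\frac{4n^3N^2}\delta+4hd\ln N .$$
If also $dD\ge2\ln(en)$, then $F_m(n)\le2\Gamma_n/D$.

*Proof.* Choose $d-1$ other witnesses within $h$ hops of $i$. Let $C$ contain one route from each, along a shortest path in $G_{\mathcal L}$. Tracing the acceptance rule backward along such a route shows that every report accepted on it is genuine. A report released in round $s$ arrives between rounds $s$ and $s+h-1$. Thus $y_{im}^C(t)$ consists exactly of the true alarms of the chosen witnesses whose slots are smaller than $U_i(t)$.

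Let $\mathcal G_t$ be generated by the adversary's coins and all observations, alarms, and slots of rounds before $t$. It determines $f_m(t)$ and all terms of $S(n):=S_{im}^{C,p}(n)$ with index below $t$. Given $\mathcal G_t$, the term with index $t$ has the form treated in Lemma 2. Consequently, with $\lambda=\gamma/c_0$,
$$\mathbb E\big[e^{-\lambda S(n)}/\Pi_n\big]\le1,\qquad\text{where }\ \Pi_n=\prod_{t<n}M_{f_m(t)}(p(t)).\tag{4}$$

(a) Condition successively on the past attack decisions of $m$. Since $M_1\le M_0$, the rate assumption and (3) give
$$\mathbb E\,\Pi_n\le\exp\Big(-\lambda(1-\gamma)^2\sum_{t<n}I_d(p(t))\Big).$$
By (4) and the Cauchy–Schwarz inequality, $\mathbb Ee^{-\lambda S(n)/2}\le(\mathbb E\,\Pi_n)^{1/2}$. If $m$ is still trusted, then $S(n)<\theta(d-1,p)$. Markov's inequality gives the claim.

(b) Take $\gamma=1/2$. Fix $n$ and $1\le F\le n$, use the constant profile $p=F/n$, and put $u=\ln(4n^3N^2/\delta)\ge1$. On $\{F_m(n)=F\}$, the arithmetic–geometric mean inequality and (3) give $\Pi_n\le e^{-\lambda nI_d(p)/4}$. By (4),
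$$\mathbb P\big(F_m(n)=F,\ S(n)\le\tfrac14nI_d(F/n)-2c_0u\big)\le e^{-u}.\tag{5}$$
These probabilities sum over $(i,m,n,F)$ to at most $\delta/2$. Outside these events, a trusted $m$ satisfies
$$\tfrac14nI_d(F/n)-2c_0u<\theta(d-1,F/n)\le2u+hd\ln N .$$
This is the first claim, and the case $F=0$ is trivial. If $dD\ge2\ln(en)$, Lemma 1(b) gives $nI_d(F/n)\ge FD/2$. ∎

With $d=\lceil2\ln(en)/D\rceil$ witnesses, an undetected agent therefore makes $O(\ln(1/\delta)+h\ln(en)\ln N)$ attacks in the first $n$ rounds, however it schedules them.

The detector of [5] does not need the means $E_{\mathcal L}$ and $E_{\mathcal M}$. We can keep this property by combining its pairwise comparison with a test of independence. The *type* of round $t$ is the length of $y_{ij}^C(t)$ together with its number of ones. There are at most $(|C|+1)^2$ types. Let $H_1$ be the maximum log-likelihood of $(Z_{ij}(t))_{t<n}$ over Bernoulli models with one parameter per type, and let $H_0$ be the maximum with one common parameter.

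Replace the test in Step 5 by the following. Exclude $j$ if, for some $C$,
$$H_1-H_0\ge\ln\frac{2eN^2}\delta+h|C|\ln N+(|C|+1)^2\ln(n+1),\tag{6}$$
or if, for some $j'\in\mathcal N_i$,
$$\sum_{t<n}\big(Z_{ij}(t)-Z_{ij'}(t)\big)\ge2\xi_n,\qquad\xi_n=\sqrt{\tfrac n2\ln(8N^2n^2/\delta)}.\tag{7}$$

**Proposition 1.** This variant uses neither the trust means nor a list of profiles. It is $\delta$-safe. For $B\ge2d^2$, it satisfies Theorem 1(b) with
$$\Gamma_n=O\big(\ln(nN/\delta)+hd\ln N+d^2\ln(n+1)\big),$$
where the constant depends only on $E_{\mathcal L}$ and $E_{\mathcal M}$.

*Proof.* Let $H_a\le H_0$ be the log-likelihood at the common parameter $a$. Suppose $j$ is legitimate. Predict its alarms in release order by Laplace's rule, separately for each type. This rule gives a string with $k$ ones in $r$ trials probability $1/\big((r+1)\binom rk\big)$, which is at least the maximum likelihood divided by $r+1$.

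As in Lemma 3, the ratio of the predicted probability to the $\mathrm{Ber}(a)$ likelihood is a martingale. At check $n$ it is at least $e^{H_1-H_0}(n+1)^{-(|C|+1)^2}$. Hence (6) ever excludes a legitimate neighbor with probability at most $\delta/2$.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\Big|\sum_{t<n}\big(Z_{ij}(t)-\mathbb E[Z_{ij}(t)\mid\mathcal G_t]\big)\Big|<\xi_n\quad\text{for all }i\in\mathcal L,\ j\in\mathcal N_i,\ n\ge1.\tag{8}$$
The conditional means are at least $a$, with equality for legitimate $j$. On (8), test (7) thus excludes no legitimate neighbor. This proves safety.

Now suppose (8) holds and $m$ is still trusted. Since $i$ has a legitimate neighbor, (7) and (8) show that the mean $\bar Z$ of $(Z_{im}(t))_{t<n}$ satisfies $|\bar Z-a|<3\xi_n/n$. Therefore
$$H_0-H_a=n\,\mathrm{kl}(\bar Z\|a)\le\frac{9\xi_n^2}{n\,a(1-a)} .$$
For constant $p$, the prediction $a+\Delta\pi_p(y)$ depends only on the type, so $S_{im}^{C,p}(n)\le H_1-H_a$. The last display and the failure of (6) bound this score by a quantity of the stated order. Apply (5). ∎

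### C. A Limit on Cooperative Detection

We call the observations *binary* if $\alpha^0_{ij}(t)\sim\mathrm{Ber}(E_{\mathcal L})$ and $\alpha^1_{ij}(t)\sim\mathrm{Ber}(E_{\mathcal M})$. In this case we put $Z_{ij}(t)=1-\alpha_{ij}(t)$. The protocols below may depend on the graph, the observation laws, and the attack profiles.

Fix $m\in\mathcal M$ with witness set $W$ of size $d\ge1$, a profile $p$, and a horizon $n$. Let $\mathbf Z_i=(Z_{im}(t))_{t<n}$ and $\mathbf Z=(\mathbf Z_i)_{i\in W}$. On such arrays, let $R=\bigotimes_{t<n}R_{d,p(t)}$ and $Q=Q_a^{dn}$. Put $\Lambda=R(\mathbf Z)/Q(\mathbf Z)$. Let $\mathcal A$ be the event that $m\notin\hat{\mathcal N}_i(n)$ for every $i\in W$.

**Theorem 2.** Let the observations be binary. For every $\delta$-safe protocol there is an adversary under which $m$ attacks independently with probabilities $p(t)$, all other malicious agents always attack, and
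$$\mathbb E\big[\mathbb 1_{\mathcal A}\,\Lambda^{-1/d}\big]\le\delta.\tag{9}$$

*Proof.* *The attack.* The malicious agents attack as stated and otherwise run the protocol faithfully. They use independent coins and independent simulated trust observations. These follow the no-attack law for neighbors in $\mathcal L\cup\{m\}$ and the attack law for the others. Denote this experiment by $\mathbb P$, under which $\mathbf Z\sim R$. Let $\omega_v$ comprise the coins and observations of agent $v$ other than $\mathbf Z_v$. The $\omega_v$ are independent of one another and of $\mathbf Z$.

*The transcript.* Let $\tau=(\tau_1,\tau_2,\dots)$ list the messages of the rounds before $n$, ordered by round and then by sender. Append the bits $\mathbb 1\{m\notin\hat{\mathcal N}_i(n)\}$ for $i\in W$, each regarded as an entry of agent $i$. Every entry of $v$ is a function of earlier entries, of $\omega_v$, and, if $v\in W$, of $\mathbf Z_v$. Hence
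$$\mathbb P(\tau\mid\mathbf Z=\mathbf z)=\prod_{i\in W}q_i(\tau,\mathbf z_i)\prod_{v\notin W}q_v(\tau),\tag{10}$$
where $q_v$ is the probability over $\omega_v$ that $v$ produces its entries of $\tau$ when given the others.

From now on we consider only $\tau$ with $\mathbb P(\tau)>0$. Define
$$\hat q_v(\tau)=\prod_{r:\ \tau_r\text{ is an entry of }v}\mathbb P(\tau_r\mid\tau_1,\dots,\tau_{r-1}).$$
Then $\prod_v\hat q_v(\tau)=\mathbb P(\tau)$. Formula (10) also holds for prefixes of $\tau$. An entry of $v\notin W$ changes only the factor $q_v$, which does not depend on $\mathbf z$. Telescoping gives $\hat q_v=q_v$ for $v\notin W$.

*The framing experiments.* For each $i\in W$, define an experiment $\mathbb P_i$ on the same graph in which only $i$ and $m$ are legitimate. They are adjacent, so Assumption 1 holds. The agents of the original set $\mathcal M\setminus\{m\}$ always attack, and those of $\mathcal L\setminus\{i\}$ do not attack before round $n$.

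The adversary draws each entry of each $v\notin\{i,m\}$ from $\mathbb P(\,\cdot\mid\tau_1,\dots,\tau_{r-1})$. It can do so because it overhears all messages and speaks last. The appended bits of the other witnesses are drawn in the same way and have no effect on the execution. Since $m$ is now legitimate, safety gives $\mathbb P_i(\mathcal A)\le\delta$.

Under $\mathbb P_i$, the variables $\omega_i$ and $\omega_m$ have the same laws as before, while $\mathbf Z_i\sim Q_a^n$. Put $\bar q_i(\tau)=\sum_{\mathbf z_i}Q_a^n(\mathbf z_i)\,q_i(\tau,\mathbf z_i)$. Using $q_m=\hat q_m$, we obtain
$$\mathbb P_i(\tau)=\bar q_i(\tau)\prod_{v\ne i}\hat q_v(\tau)=\mathbb P(\tau)\,\frac{\bar q_i(\tau)}{\hat q_i(\tau)} .$$

*The product identity.* Multiply over $i\in W$. Since $Q$ is a product over the witnesses and $R$ has full support, (10) yields
$$\prod_{i\in W}\frac{\mathbb P_i(\tau)}{\mathbb P(\tau)}=\frac{\prod_{i\in W}\bar q_i(\tau)\prod_{v\notin W}q_v(\tau)}{\mathbb P(\tau)}=\frac{\sum_{\mathbf z}Q(\mathbf z)\,\mathbb P(\tau\mid\mathbf z)}{\mathbb P(\tau)}=\mathbb E[\Lambda^{-1}\mid\tau].\tag{11}$$
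The event $\mathcal A$ is determined by $\tau$. Jensen's inequality, (11), and the arithmetic–geometric mean inequality give
$$\mathbb E\big[\mathbb 1_{\mathcal A}\Lambda^{-1/d}\big]\le\sum_{\tau\in\mathcal A}\prod_{i\in W}\mathbb P_i(\tau)^{1/d}\le\frac1d\sum_{i\in W}\mathbb P_i(\mathcal A)\le\delta.\qquad∎$$

The quantity $\ln(\mathbb P(\tau)/\mathbb P_i(\tau))$ is the evidence that the accusation reaching witness $i$ is not a fabrication. By (11), these $d$ quantities add up to the evidence that a trusting observer would extract from the transcript. Interaction can move evidence between witnesses, but its expected total never exceeds $\mathbb E\ln\Lambda$. The random slots of Algorithm 1 divide it evenly.

**Remark 1.** The proof uses safety only for one link at the single time $n$, so it also covers rules that readmit neighbors. The framing agents may attack in every round after $n$. They then meet the eventual rate condition of [5, Assumption 3] whenever any attacker can.

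### D. Characterizing the Optimal $T_f$

Fix $G$ and $\mathcal M$ such that $\mathcal M_0=\{m\in\mathcal M:d_m\ge1\}$ is nonempty. For each $m\in\mathcal M_0$, fix a profile $p_m$ with $\sum_tp_m(t)^2=\infty$. Define
$$T^*(x)=\min\Big\{n:\ \sum_{t<n}I_{d_m}(p_m(t))\ge x\ \text{ for all }m\in\mathcal M_0\Big\},$$
which is finite by Lemma 1(a). An adversary is *admissible* if each $m\in\mathcal M_0$ has rate at least $p_m$.

**Theorem 3** (Optimal classification time). Fix $\epsilon\in(0,1)$ and let $\delta\to0$.

(a) Suppose the fixed list $\mathcal P$ contains the profiles $p_m$. Algorithm 1 with $h=N-1$ and $B=\lceil\sqrt{\ln(1/\delta)}\rceil$ is $\delta$-safe. Uniformly over admissible adversaries and observation laws,
$$\mathbb P\Big(T_f\le T^*\big((1+\epsilon)\ln(1/\delta)\big)\Big)\to1 .$$

(b) Let the observations be binary. For every family of $\delta$-safe protocols there are admissible adversaries under which
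$$\mathbb P\Big(T_f\ge T^*\big((1-\epsilon)\ln(1/\delta)\big)\Big)\to1 .$$

*Proof.* Write $x=\ln(1/\delta)$.

(a) Choose $\gamma\in(0,1)$ with $(1-\gamma)^2(1+\epsilon/2)>1$. For small $\delta$ we have $B\ge N^2/\gamma$. Let $n$ be the first multiple of $\ell$ that is at least $T^*((1+\epsilon/2)x)$. Since $\theta(d_m-1,p_m)=x+O(1)$, Lemma 3 and Theorem 1(a) give $\mathbb P(T_f\le n+\ell)\to1$. Each term in the definition of $T^*$ is at most $D$, and $\ell=o(x)$. Hence $n+\ell\le T^*((1+\epsilon)x)$ for small $\delta$.

(b) Let $n=T^*((1-\epsilon)x)-1$. Some $m\in\mathcal M_0$, with $d=d_m$, satisfies $\sum_{t<n}K_d(p_m(t))<(1-\epsilon)dx$. Take the adversary of Theorem 2 for this $m$, which is admissible. The sum just written is $\mathbb E\ln\Lambda$.

The one-round likelihood ratio $r$ lies in $[L(0)^d,L(1)^d]$. On this interval $r\ln^2r\le C_d\,(r\ln r-r+1)$ for some constant $C_d$, because the quotient extends continuously to $r=1$. Integrating against $Q_a^d$ and using independence across rounds gives $\mathrm{Var}(\ln\Lambda)\le C_d\,\mathbb E\ln\Lambda=O(x)$.

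Since $\{T_f\le n\}\subseteq\mathcal A$, inequality (9) and Chebyshev's inequality give
$$\mathbb P(T_f\le n)\le\mathbb P\big(\ln\Lambda>(1-\tfrac\epsilon2)dx\big)+\delta e^{(1-\epsilon/2)x}=O(1/x)+\delta^{\epsilon/2}\to0.\qquad∎$$

**Corollary 1.** For constant rates $p_m\in(0,1]$, the optimal classification time in the sense of Theorem 3 is
$$(1+o(1))\,\ln(1/\delta)\,\max_{m\in\mathcal M_0}\frac{d_m}{K_{d_m}(p_m)} .$$
With a standard list, Algorithm 1 attains it without knowing the graph, the rates, or the numbers of witnesses.

*Proof.* Apply part (b) to the rates $p_m$. Apply part (a) to rational rates slightly below them, and use the continuity of $K_d$. ∎

**Remark 2** (Comparison with local detection). Suppose $\hat{\mathcal N}_i$ depends only on the observations of $i$, as in [4]–[7]. Comparing with the experiment in which $m$ is legitimate gives $\mathbb E[\mathbb 1_{\mathcal A}\Lambda_i^{-1}]\le\delta$, where $\Lambda_i$ is the likelihood ratio of $\mathbf Z_i$ alone. Such rules therefore obey Theorem 3(b) with $I_1$ in place of $I_{d_m}$. By Lemma 1(c), cooperation improves the time by the factor
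$$\frac{I_d(p)}{I_1(p)}\longrightarrow\frac{(1+\chi)^d-1}{d\chi}\qquad(p\to0).$$
For the means $E_{\mathcal L}=0.7$ and $E_{\mathcal M}=0.3$, this limit is about $38$ for $d=10$ and about $5{,}450$ for $d=20$. For the profiles $p(t)=(t+1)^{-c}$ with $0<c<1/2$ considered in [5], the improvement is this limit raised to the power $1/(1-2c)$.

**Remark 3** (What the gain requires). The gain disappears in each of the following cases.

- *Persistent attacks.* We have $I_d(1)=D$ for all $d$.
- *Separate attack decisions for different neighbors.* The proof of Theorem 2 applies with independent decisions, and then $\mathbb E\ln\Lambda=d\sum_{t<n}K_1(p(t))$.
- *An adversary that sees the trust observations.* In $\mathbb P_i$ it can draw the other witnesses' alarms from $R(\,\cdot\mid\mathbf Z_i)$, round by round, and run the protocol for all agents it controls. This gives the local bound of Remark 2.

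### E. Convergence to Nominal Consensus

**Lemma 4.** Under (1), $x_i(t)=x^*$ for all $i\in\mathcal L$ and all $t\ge T_f+N$.

*Proof.* We claim that for $t\ge T_f+r$, the set $A_i^r(t)$ consists exactly of the triples $(j,n_j,x_j(0))$ with $j$ within $r$ hops of $i$ in $G_{\mathcal L}$. For $r=0$ this follows from the definition of $T_f$. The induction step follows from (1), because $\hat{\mathcal N}_i(t)=\mathcal N_i^{\mathcal L}$. Take $r=N-1$. ∎

Define
$$\rho_s=b^sa^{1-s}+(1-b)^s(1-a)^{1-s},\qquad\psi(c)=\max_{1\le s\le2}\,(s-c\ln\rho_s).$$
The function $\ln\rho_s$ is convex, vanishes at $s=1$, and has slope $D$ there. Thus $\psi(0)=2$, $\psi(c)<2$ for $c>0$, and $\psi(c)=1$ exactly when $c\ge1/D$.

**Lemma 5.** If $p\to0$ and $d/\ln(1/p)\to c\in[0,\infty)$, then $K_d(p)=p^{\psi(c)+o(1)}$.

*Proof.* For $c=0$, use Lemma 1(a) and (c). Now let $c>0$, let $s$ attain $\psi(c)$, and put $v=p(L(y)-1)$. If $v<0$, then $\varphi(v)\le p^2$. If $v\ge0$, then $1+v\le L(1)^d$, and
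$$\tfrac13\min\{v,v^2\}\le\varphi(v)\le v\ln(1+v)\le\big(1+d\ln L(1)\big)\min\{v,v^2\}.$$
Since $\min\{v,v^2\}\le(pL(y))^s$, equation (2) gives
$$K_d(p)\le\big(2+d\ln L(1)\big)p^s\rho_s^d=p^{\psi(c)+o(1)}.$$

For the reverse inequality, let $\zeta\ge D$ be the derivative of $\ln\rho_s$ at the chosen $s$. Under the product law $L^sQ_a^d/\rho_s^d$, the variable $\ln L(y)$ has mean $d\zeta$ and variance $O(d)$. Therefore $E=\{y:|\ln L(y)-d\zeta|\le d^{2/3}\}$ satisfies $\mathbb E_{Q_a^d}[L^s\mathbb 1_E]\ge\rho_s^d/2$ for large $d$.

On $E$ we have $v\ge pL/2$ and $pL=p^{1-c\zeta+o(1)}$. Optimality of $s$ gives $1-c\zeta\ge0$ if $s>1$, and $1-c\zeta\le0$ if $s<2$. In all cases, $\min\{pL,(pL)^2\}\ge(pL)^sp^{o(1)}$ on $E$. Restricting (2) to $E$ gives $K_d(p)\ge p^{s+o(1)}\rho_s^d$. ∎

Consider all $N$-agent instances in which every malicious agent has rate at least the constant $p>0$, and has either no witnesses or at least $d$. Let $T(p,d,N)$ be the least $n$ for which some protocol, safe or not, guarantees on every such instance that
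$$\mathbb P\big(|x_i(n)-x^*|<\eta/2\ \text{ for all }i\in\mathcal L\big)\ge0.9 .$$

**Theorem 4** (Optimal consensus time). Let $d\ge2$ and $N\ge2d+1$. There is a constant $c_1$, depending only on $E_{\mathcal L}$ and $E_{\mathcal M}$, such that
$$\frac1{K_d(p)}\le T(p,d,N)\le c_1d^2N\Big(1+\frac{\ln N}{K_d(p)}\Big).$$
By the time given in the upper bound, Algorithm 1 reaches $x^*$ exactly and permanently with probability at least $0.9$. If $p\to0$, $d/\ln(1/p)\to c\in[0,\infty)$, and $N=p^{-o(1)}$, then
$$T(p,d,N)=p^{-\psi(c)+o(1)}.$$

*Proof.* For the upper bound, take $\delta=0.05$, $\mathcal P=\{p\}$ with weight one, $h=N-1$, and $B=2d^2$. Then $\theta(d-1,p)=O(dN\ln N)$. Let $n$ be the first multiple of $\ell$ with
$$\tfrac14nI_d(p)\ge\theta(d-1,p)+4c_0\ln(20N^2).$$
Lemma 3 and Theorem 1(a) with $\gamma=1/2$ give $\mathbb P(T_f\le n+\ell)\ge0.9$. Since $\ell=O(d^2N)$, Lemma 4 gives the bound.

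For the lower bound, take binary observations and two disjoint cliques of sizes $d$ and $N-d-1\ge d$. Join one further agent $m$ to every other agent. Agents in the first clique start at $-\eta$, and all others start at $\eta$. Consider two instances.

- All agents are legitimate. Then $x^*\ge0$.
- Only the first clique is legitimate. Then $x^*=-\eta$. The other agents attack independently with probability $p$, and run the protocol on simulated no-attack observations.

The two executions differ only through the first clique's observations of $m$. The law of $x_i(n)$ in the second instance therefore has divergence at most $nK_d(p)$ from its law in the first. For $i$ in the first clique, the event $\{x_i(n)<-\eta/2\}$ has probability at most $0.1$ in the first instance and at least $0.9$ in the second. Pinsker's inequality gives $nK_d(p)\ge2(0.8)^2>1$.

The last assertion follows from Lemma 5. ∎

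## IV. Conclusion

We determined the optimal time to classify neighbors under random dynamic attacks, when attack decisions are common to all receivers and trust observations are private and conditionally independent. In the worst case over trust distributions, each of $d$ witnesses can obtain a $1/d$ share of their joint information, however many agents lie. Against an adversary that speaks last, no protocol gives all of them more. For rare attacks this share grows exponentially with $d$, and logarithmically many witnesses remove the square-root barrier.

The results concern the number of rounds. Searching all panels of fewer than $d$ routes takes $N^{O(hd)}$ work, and we do not know whether a polynomial-time rule attains the same rate. We also leave open the exact constant when the trust means are unknown, and the case of noise that is correlated across receivers.
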